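\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\E}{\mathbb{E}}

\title{Limiting Spectral Distribution of the High-dimensional\\ Hayashi--Yoshida Estimator: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Summary.}
Chakrabarti and Sen described the limiting spectrum of the Hayashi--Yoshida estimator of the integrated covariance matrix when the number of stocks is proportional to the number of observations. We give a short, self-contained proof of their theorem. The observations are exchanged, one at a time, for fixed multiples of the population covariance matrix. Each exchange almost preserves two traces of the resolvent, and Gronwall's inequality adds up the errors. This one estimate gives both the almost sure convergence and the uniqueness of the solution of the limiting equation, at every point of the upper half-plane. Four moments suffice, and the norm of the population covariance matrix is unrestricted.

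\medskip
\noindent\textbf{Keywords:} Asynchronicity, Integrated Covariance, Spectral Distribution, Weighted Sample Covariance, Stieltjes Transform.

\section{Introduction}

Different stocks trade at different moments, and correlations computed from their intraday returns shrink as the sampling grid is refined \cite{epps}. The estimator of Hayashi and Yoshida \cite{hy} avoids a common grid by multiplying returns whose time intervals overlap. When the number $p$ of stocks is comparable to the number $n$ of observations, its eigenvalues no longer track those of the integrated covariance matrix. Chakrabarti and Sen \cite[Theorem 2]{cs} identified their limiting distribution, assuming that the estimator is close to a weighted sample covariance matrix. The purpose of this paper is to simplify the proof of that theorem.

The substance of the theorem is the limit law for the weighted matrix. The proof in \cite{cs} follows Zheng and Li \cite{zl}. It removes one and then two observations from the resolvent, controls four error terms uniformly by high moments, and proves uniqueness separately, far up the imaginary axis. The same law belongs to the theory of separable covariance matrices \cite{zhang,ps,ch}, which was recently extended in \cite{deitmar}. The usual route there is to show that the resolvent concentrates, to derive an approximate equation, and to analyse the uniqueness or stability of its solution. Yaskov \cite{yaskov} gave a short proof for identity covariance and equal weights. It quotes the concentration step and ends with an explicit quadratic equation, which is not available here.

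We proceed in the opposite order. We start from a solution of the limiting equation and use it to build a path from a deterministic matrix to the sample matrix. Along this path the relevant traces barely move. No approximate equation is derived, so there is no stability analysis. We also need no concentration inequality for the resolvent, no Gaussian comparison and no analytic continuation. The only moment computed is the variance of a quadratic form.

The idea of such a path has predecessors. Marchenko and Pastur \cite{mp} added rank-one terms successively and solved the resulting differential equation by characteristics, and our path may be viewed as a discrete characteristic. Replacing one observation at a time is Lindeberg's method, used with Gaussian replacements in \cite{yaskov2}. The closest work is that of Cheng and Montanari \cite[Section 7]{cm} on ridge regression. They add one sample at a time while lowering the coefficient of the population covariance. Their coefficients are random, and are defined recursively by an implicit equation so that the traces are nearly martingales. This gives sharp finite-sample bounds, for equal weights and a real ridge parameter. Our simplification is to fix the entire path in advance from the limiting equation, and to let Gronwall's inequality absorb the resulting drift.

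Sections \ref{sec:model} and \ref{sec:esd} fix the model and the notation. Section \ref{sec:main} contains the theorem, its proof and the extension to random weights, and Section \ref{sec:end} concludes. Three elementary lemmas are proved in the Appendix.

\section{Integrated Covariance Matrix and Asynchronous Observations}\label{sec:model}

Let the log prices follow $dX_t=\mu_t\,dt+\sigma\,dW_t$ on $[0,1]$, where $W$ is a standard Brownian motion in $\mathbb R^p$. The integrated covariance matrix is $\Sigma=\sigma\sigma^T$. Stock $i$ is observed at times $t^i_0<\dots<t^i_n$, and $\Delta X_l$ is the vector whose $i$th entry is the return of that stock over $(t^i_{l-1},t^i_l)$. The Hayashi--Yoshida estimator is
\[
\Sigma^{HY}=\sum_{k,l}\Delta X_k\Delta X_l^T\circ J(k,l).
\]
Here $\circ$ is the entrywise product, and $J(k,l)_{ij}$ indicates whether $(t^i_{k-1},t^i_k)$ meets $(t^j_{l-1},t^j_l)$. The theorem in \cite{cs} is stated for the model of this estimator given by
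\[
S_0=\sum_{k,l}(\sigma D_kY_k)(\sigma D_lY_l)^T\circ J(k,l),
\]
where $D_l$ is diagonal with entries $(t^i_l-t^i_{l-1})^{1/2}$ and the vectors $Y_l\in\mathbb R^p$ have independent standardized entries. We use only that $S_0$ is real symmetric and satisfies assumption $(\mathcal A_4)$ below. The result therefore applies to $\Sigma^{HY}$ itself whenever that matrix satisfies $(\mathcal A_4)$.

\section{Spectral Distribution}\label{sec:esd}

The \emph{empirical spectral distribution} (ESD) $F^A$ of a real symmetric $p\times p$ matrix $A$ gives mass $1/p$ to each eigenvalue. The \emph{Stieltjes transform} of a finite measure $F$ on $\mathbb R$ is $\int(\lambda-z)^{-1}dF(\lambda)$, for $z\in\mathbb C_+=\{\Im z>0\}$. For $F^A$ it equals
\[
s_A(z)=p^{-1}\tr(A-zI)^{-1}.
\]
We use three standard facts (see \cite[Appendix B]{bs}). The transform $s$ is continuous and determines $F$. Vague convergence of probability measures implies pointwise convergence of their transforms. The mass of $F$ is $\lim_{y\to\infty}-iy\,s(iy)$.

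The operator, Frobenius and trace norms are written $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$.

\section{Spectral Analysis of the High-dimensional Estimator}\label{sec:main}

All objects may depend on $p$, and limits are taken as $p\to\infty$. The assumptions are the following.
\begin{enumerate}
\item[$(\mathcal A_1)$] $p/n\to c\in(0,\infty)$.
\item[$(\mathcal A_2)$] $\Sigma$ is nonnegative definite, and is nonrandom or independent of $(Y_1,\dots,Y_n)$. Almost surely $F^\Sigma$ converges weakly to a nonrandom probability distribution $H$ with a finite second moment.
\item[$(\mathcal A_3)$] The entries $Y_l^j$ ($l\le n$, $j\le p$) are real and independent, with mean $0$, variance $1$ and fourth moments at most a constant $\mu$.
\item[$(\mathcal A_4)$] There are weights $\tau_l\ge0$ such that $S=\sum_{l=1}^n\tau_l\Sigma^{1/2}Y_lY_l^T\Sigma^{1/2}$ satisfies $\tr(S_0-S)^2=o(p)$ almost surely.
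\item[$(\mathcal A_5)$] There are a constant $\kappa$ and a measurable function $\tau'\ge0$ on $[0,1]$ such that $n\tau_l\le\kappa$ and
\[
\sum_{l=1}^n\int_{(l-1)/n}^{l/n}|n\tau_l-\tau'_t|\,dt\to0 .
\]
\end{enumerate}
These are the assumptions of \cite{cs}, with the independence used there made explicit and with several conditions dropped. We do not need moments above the fourth, the second trace condition in their $(\mathcal A_4)$, their bound $(\mathcal A_6)$ on $\|\Sigma\|$, or $H\neq\delta_0$. By $(\mathcal A_5)$ we may take $\tau'\le\kappa$. The weights are nonrandom in Theorem \ref{thm:main} and random in Theorem \ref{thm:random}.

\begin{theorem}\label{thm:main}
Assume $(\mathcal A_1)$--$(\mathcal A_5)$. Almost surely, the ESD of $S_0$ converges weakly to a probability distribution whose Stieltjes transform on $\mathbb C_+$ is
\begin{equation}\label{eq:s}
s(z)=-\frac1z\int\frac{dH(\lambda)}{1-\frac{\lambda}{z}\int_0^1\frac{\tau'_t}{1+c\tau'_t\tilde s(z)}\,dt},
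\end{equation}
where $\tilde s(z)$ is the unique solution of
\begin{equation}\label{eq:stilde}
\tilde s(z)=-\frac1z\int\frac{\lambda\,dH(\lambda)}{1-\frac{\lambda}{z}\int_0^1\frac{\tau'_t}{1+c\tau'_t\tilde s(z)}\,dt}
\end{equation}
with $\Re\big(\sqrt{-z}\,\tilde s(z)\big)\ge0$. Here $\sqrt{-z}$ is the root with positive real part.
\end{theorem}

For $z$ on the positive imaginary axis, this half-plane contains the first quadrant, where uniqueness is considered in \cite{cs}.

The proof uses the three lemmas of the Appendix. Lemma \ref{lem:pert} says that small perturbations do not affect $s_A$. Lemma \ref{lem:half} collects the bounds that come from a positive real part. Lemma \ref{lem:quad} says that quadratic forms are on average close to their traces.

\begin{proof}
Fix $z\in\mathbb C_+$, and put $\zeta=\sqrt{-z}$, $\eta=\Re\zeta>0$ and $m=1+\int\lambda^2dH$. The letter $C$ denotes nonrandom constants that do not depend on $p$ or on the index $k$ below.

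\medskip\noindent\emph{Step 1: Two reductions.}
By $(\mathcal A_4)$ and Lemma \ref{lem:pert}, $s_{S_0}(z)-s_S(z)\to0$ almost surely, so it is enough to study $s_S$. We may also assume that
\begin{equation}\label{eq:trunc}
\tr\Sigma^2\le mp,\qquad\|\Sigma\|\le p^{1/8}.
\end{equation}
Indeed, let $P$ be the largest spectral projection of the form $1_{[0,L]}(\Sigma)$, $L\ge0$, for which $P\Sigma$ satisfies \eqref{eq:trunc}. Any fixed continuity point $L$ of $H$ is eventually admissible, because $\int_{[0,L]}\lambda^2dF^\Sigma\to\int_{[0,L]}\lambda^2dH<m$. Hence $\rank(I-P)=o(p)$ almost surely. Replacing $\Sigma$ by $P\Sigma$ thus preserves $(\mathcal A_2)$. It turns $S$ into $PSP$, a change of rank $o(p)$, which is negligible by Lemma \ref{lem:pert}.

\medskip\noindent\emph{Step 2: A solution exists.}
Let $\HH=\{u\in\mathbb C:\Re u\ge0\}$ and
\[
f_w(u)=\frac{w}{\zeta+wu}\qquad(w\ge0,\ u\in\HH).
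\]
With $u=c\zeta\tilde s(z)$, equations \eqref{eq:stilde} and \eqref{eq:s} read
\begin{equation}\label{eq:system}
u=c\int f_\lambda(v)\,dH(\lambda),\qquad
\zeta s(z)=\int\frac{dH(\lambda)}{\zeta+\lambda v},\qquad
\text{where }v=\int_0^1f_{\tau'_t}(u)\,dt .
\end{equation}
By Lemma \ref{lem:half}(a), the map $u\mapsto c\int f_\lambda(v)\,dH$ is continuous and sends $\HH$ into the closed half-disc $\HH\cap\{|u|\le c\eta^{-1}\int\lambda\,dH\}$. Brouwer's theorem gives a fixed point. From now on $u$ is \emph{any} fixed point in $\HH$, and $v$ and $s(z)$ are given by \eqref{eq:system}.

\medskip\noindent\emph{Step 3: Exchanging one observation.}
Write $w_l=n\tau_l$ and $x_l=\Sigma^{1/2}Y_l$. For $0\le k\le n$ define
\[
G_k=\Big(\zeta I+\frac1n\sum_{l\le k}\frac{w_l}{\zeta}\,x_lx_l^T+\frac1n\sum_{l>k}f_{w_l}(u)\,\Sigma\Big)^{-1},
\qquad u_k=\frac1n\tr(\Sigma G_k).
\]
Thus $G_n=\zeta(S-zI)^{-1}$, while $G_0$ involves no observation.

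Fix $k\ge1$, write $x=x_k$ and $f=f_{w_k}$, and let $R$ be the same inverse with the term $l=k$ omitted. By Lemma \ref{lem:half}(b), the matrices $G_k$, $G_{k-1}$ and $R$ have norm at most $1/\eta$, and $q=x^TRx/n$ lies in $\HH$. The Sherman--Morrison formula and the resolvent identity give
\begin{equation}\label{eq:updates}
G_k=R-\frac{f(q)}n\,Rxx^TR,\qquad G_{k-1}=R-\frac{f(u)}n\,R\Sigma G_{k-1}.
\end{equation}
For $B\in\{I,\Sigma\}$ put $b=x^TRBRx/n$ and $\bar b=\tr(BR\Sigma G_{k-1})/n$. Subtracting the two identities yields
\[
\tr B(G_k-G_{k-1})=f(u)\bar b-f(q)b=\big(f(u)-f(q)\big)\bar b+f(q)(\bar b-b).
\]
On $\HH$ the function $f$ is bounded by $\kappa/\eta$ and has Lipschitz constant at most $\kappa^2/\eta^2$. Also $|\bar b|\le\|B\|_2\|\Sigma\|_2/(n\eta^2)\le C$ by \eqref{eq:trunc}. Therefore
\begin{equation}\label{eq:step}
\big|\tr B(G_k-G_{k-1})\big|\le C\big(|u_{k-1}-u|+\xi_k\big),
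\qquad \xi_k=|q-u_{k-1}|+\sum_{B\in\{I,\Sigma\}}|b-\bar b|.
\end{equation}

The errors $\xi_k$ are small on average. We have
\begin{align*}
q-u_{k-1}&=\tfrac1n\big(Y_k^TMY_k-\tr M\big)+\tfrac1n\tr\big(\Sigma(R-G_{k-1})\big),
& M&=\Sigma^{1/2}R\Sigma^{1/2},\\
b-\bar b&=\tfrac1n\big(Y_k^TM'Y_k-\tr M'\big)+\tfrac1n\tr\big(BR\Sigma(R-G_{k-1})\big),
& M'&=\Sigma^{1/2}RBR\Sigma^{1/2}.
\end{align*}
By \eqref{eq:trunc} and \eqref{eq:updates}, $\|R-G_{k-1}\|\le Cp^{-7/8}$, so the last term in each line is $O(p^{-5/8})$. The matrices $M$ and $M'$ depend only on $\Sigma,Y_1,\dots,Y_{k-1}$ and have norm at most $Cp^{1/4}$. Lemma \ref{lem:quad} now gives
\[
\bar\xi:=\frac1n\sum_{k=1}^n\xi_k\to0\qquad\text{almost surely.}
\]

\medskip\noindent\emph{Step 4: Adding up the exchanges.}
We have $G_0=(\zeta I+v_n\Sigma)^{-1}$ with $v_n=n^{-1}\sum_lf_{w_l}(u)\in\HH$. By $(\mathcal A_5)$ and Lemma \ref{lem:half}(a), $v_n\to v$. Hence, almost surely,
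\begin{equation}\label{eq:start}
u_0=\frac pn\int\frac{\lambda\,dF^\Sigma(\lambda)}{\zeta+\lambda v_n}\to u,
\qquad
\frac1p\tr G_0=\int\frac{dF^\Sigma(\lambda)}{\zeta+\lambda v_n}\to\zeta s(z).
\end{equation}
Here the integrands converge locally uniformly and are bounded by $(1+\lambda)/\eta$, which is uniformly integrable by \eqref{eq:trunc}. The limits are identified by \eqref{eq:system}.

Taking $B=\Sigma$ in \eqref{eq:step} gives $|u_k-u|\le(1+C/n)|u_{k-1}-u|+C\xi_k/n$. Iterating,
\begin{equation}\label{eq:gronwall}
\max_{0\le k\le n}|u_k-u|\le e^{C}\big(|u_0-u|+C\bar\xi\,\big)\to0\qquad\text{almost surely.}
\end{equation}
Taking $B=I$ in \eqref{eq:step} and summing over $k$ now gives $n^{-1}\tr(G_n-G_0)\to0$. With \eqref{eq:start}, this proves that $s_S(z)\to s(z)$ almost surely.

Uniqueness also follows from \eqref{eq:gronwall}. The quantity $u_n=\zeta n^{-1}\tr\big(\Sigma(S-zI)^{-1}\big)$ does not involve $u$, yet it converges almost surely to $u$, whichever fixed point was chosen. So there is only one.

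\medskip\noindent\emph{Step 5: Weak convergence.}
Almost surely, $s_{S_0}\to s$ on a fixed countable dense subset of $\mathbb C_+$. By Helly's theorem and Section \ref{sec:esd}, $F^{S_0}$ then converges vaguely to a nonrandom measure $F$. Its transform equals $s(z)$ at every $z$, since both are the almost sure limit of $s_{S_0}(z)$. For $z=iy$ we have $|\zeta|=\sqrt2\,\eta=\sqrt y$ and $|v|\le\kappa/\eta$. By dominated convergence,
\[
-iy\,s(iy)=\int\frac{\zeta}{\zeta+\lambda v}\,dH(\lambda)\to1\qquad(y\to\infty).
\]
Thus $F$ has mass one, and the convergence is weak.
\end{proof}

The weights may come from random trading times or from a stochastic volatility. If they are independent of the other data, one can condition on them. In fact no independence is required.

\begin{theorem}\label{thm:random}
Let the weights $\tau_l$ and the function $\tau'$ be random, with arbitrary dependence on $\Sigma$ and the $Y_l$. Assume $(\mathcal A_1)$--$(\mathcal A_4)$, and that $(\mathcal A_5)$ holds almost surely. Then the conclusion of Theorem \ref{thm:main} holds, with the realized $\tau'$ in \eqref{eq:s} and \eqref{eq:stilde}.
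\end{theorem}

\begin{proof}
Step 1 applies unchanged, so assume \eqref{eq:trunc}. Lemma \ref{lem:quad} with $M_k=\Sigma$ shows that $n^{-2}\sum_l\big|x_l^Tx_l-\tr\Sigma\big|\to0$ almost surely. On this event, let $S$ and $\hat S$ be built from any weights $\tau_l$ and $\hat\tau_l$ that are uniformly $O(1/n)$. Since $\tr\Sigma\le p\sqrt m$, Lemma \ref{lem:pert} gives
\begin{equation}\label{eq:compare}
|s_S(z)-s_{\hat S}(z)|\le\frac{1}{p(\Im z)^2}\sum_l|\tau_l-\hat\tau_l|\,x_l^Tx_l
\le K\sum_l|\tau_l-\hat\tau_l|+o(1),\qquad K=\frac{\sqrt m}{(\Im z)^2}.
\end{equation}
For a nonrandom bounded measurable $\rho\ge0$ on $[0,1]$, let $S^\rho$ be built from the weights $\int_{(l-1)/n}^{l/n}\rho$. These satisfy $(\mathcal A_5)$ with limit $\rho$. By Theorem \ref{thm:main}, the ESD of $S^\rho$ converges almost surely to a probability distribution, whose transform $s_\rho$ is given by \eqref{eq:s} and \eqref{eq:stilde} with $\rho$ for $\tau'$. Passing to the limit in \eqref{eq:compare} gives the deterministic bound $|s_\rho(z)-s_{\hat\rho}(z)|\le K\|\rho-\hat\rho\|_{L^1}$ for any two such functions.

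Almost surely, the ESD of $S^\rho$ converges simultaneously for the countably many step functions $\rho\ge0$ with rational values and breakpoints. For each of them and every $z$, \eqref{eq:compare} and $(\mathcal A_5)$ give
\[
\limsup_p|s_S(z)-s_{\tau'}(z)|\le\limsup_p|s_S(z)-s_{S^\rho}(z)|+|s_\rho(z)-s_{\tau'}(z)|\le2K\|\tau'-\rho\|_{L^1}.
\]
The right side can be made arbitrarily small. As $s_{\tau'}$ is the transform of a probability distribution, weak convergence follows as in Step 5.
\end{proof}

The version for time-varying covolatility \cite[Theorem 3]{cs} changes the definition of $S_0$ but keeps $(\mathcal A_1)$--$(\mathcal A_5)$, so it is covered as well.

\section{Conclusion and further directions}\label{sec:end}

The limit law rests on the two identities \eqref{eq:updates}. They show that, as far as two traces are concerned, the random term $(w/\zeta)xx^T$ can be exchanged for $f_w(u)\Sigma$. The limiting equation is exactly the condition that the path starts at $u_0\approx u$.

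As in \cite{cs}, the closeness condition $(\mathcal A_4)$ is a hypothesis. Deciding which asynchronous sampling schemes satisfy it is a separate problem. We have not treated the regime $p/n\to0$, which \cite{cs} studies under a different normalization.

\begin{thebibliography}{99}
\bibitem{bs} Z. Bai and J. W. Silverstein. \emph{Spectral Analysis of Large Dimensional Random Matrices}, 2nd ed. Springer, 2010.
\bibitem{cs} A. Chakrabarti and R. Sen. Limiting spectral distribution of high-dimensional Hayashi-Yoshida estimator of integrated covariance matrix. arXiv:2201.00119, 2022.
\bibitem{cm} C. Cheng and A. Montanari. Dimension free ridge regression. arXiv:2210.08571, 2022.
\bibitem{ch} R. Couillet and W. Hachem. Analysis of the limiting spectral measure of large random matrices of the separable covariance type. arXiv:1310.8094, 2013.
\bibitem{deitmar} B. Deitmar. Spectral approximation for the separable covariance mixture model. arXiv:2604.18181, 2026.
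\bibitem{epps} T. W. Epps. Comovements in stock prices in the very short run. \emph{J. Amer. Statist. Assoc.} 74 (1979), 291--298.
\bibitem{hy} T. Hayashi and N. Yoshida. On covariance estimation of non-synchronously observed diffusion processes. \emph{Bernoulli} 11 (2005), 359--379.
\bibitem{mp} V. A. Marchenko and L. A. Pastur. Distribution of eigenvalues for some sets of random matrices. \emph{Math. USSR-Sb.} 1 (1967), 457--483.
\bibitem{ps} D. Paul and J. W. Silverstein. No eigenvalues outside the support of the limiting empirical spectral distribution of a separable covariance matrix. \emph{J. Multivariate Anal.} 100 (2009), 37--57.
\bibitem{yaskov2} P. Yaskov. The universality principle for spectral distributions of sample covariance matrices. arXiv:1410.5190, 2014.
\bibitem{yaskov} P. Yaskov. A short proof of the Marchenko--Pastur theorem. \emph{C. R. Math. Acad. Sci. Paris} 354 (2016), 319--322.
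\bibitem{zhang} L. Zhang. \emph{Spectral Analysis of Large Dimensional Random Matrices}. PhD thesis, National University of Singapore, 2007.
\bibitem{zl} X. Zheng and Y. Li. On the estimation of integrated covariance matrices of high dimensional diffusion processes. \emph{Ann. Statist.} 39 (2011), 3121--3151.
\end{thebibliography}

\appendix
\section{Lemmas}

The estimates below are of a standard kind, and are proved here for completeness.

\begin{lemma}\label{lem:pert}
For real symmetric $p\times p$ matrices $A,B$ and $y=\Im z>0$,
\[
|s_A(z)-s_B(z)|\le\frac{2\rank(A-B)}{py},\qquad
|s_A(z)-s_B(z)|\le\frac{\|A-B\|_1}{py^2}\le\frac1{y^2}\Big(\frac{\tr(A-B)^2}{p}\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Both resolvents have norm at most $1/y$. Their difference $(A-zI)^{-1}(B-A)(B-zI)^{-1}$ therefore has norm at most $2/y$, the rank of $A-B$, and trace norm at most $\|A-B\|_1/y^2$. The last inequality is Cauchy--Schwarz.
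\end{proof}

\begin{lemma}\label{lem:half}
Let $\eta=\Re\zeta>0$.
\begin{enumerate}
\item[(a)] For $w,w'\ge0$ and $u,u'\in\HH$, we have $f_w(u)\in\HH$ and
\[
|f_w(u)|\le\frac w\eta,\qquad
|f_w(u)-f_w(u')|\le\frac{w^2}{\eta^2}|u-u'|,\qquad
|f_w(u)-f_{w'}(u)|\le\frac{|\zeta|}{\eta^2}|w-w'|.
\]
\item[(b)] Let $A=\zeta I+\sum_ja_jP_j$, where $a_j\in\HH$ and each $P_j$ is real symmetric and nonnegative definite. Then $A$ is invertible, $\|A^{-1}\|\le1/\eta$, and $x^TA^{-1}x\in\HH$ for every real vector $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), every denominator $\zeta+wu$ has real part at least $\eta$. Over a common denominator, the two differences have numerators $w^2(u'-u)$ and $\zeta(w-w')$. For (b), $\Re(h^*Ah)\ge\eta\,h^*h$ for all $h\in\mathbb C^p$, which gives invertibility and the norm bound. Taking $h=A^{-1}x$ gives $x^TA^{-1}x=h^*A^*h\in\HH$.
\end{proof}

\begin{lemma}\label{lem:quad}
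Assume $(\mathcal A_1)$--$(\mathcal A_3)$, and let $\mathcal F_k$ be generated by $\Sigma,Y_1,\dots,Y_k$. For $1\le k\le n$ let $M_k$ be an $\mathcal F_{k-1}$-measurable complex $p\times p$ matrix with $\|M_k\|\le Cp^{1/4}$. Then
\[
\frac1{n^2}\sum_{k=1}^n\big|Y_k^TM_kY_k-\tr M_k\big|\to0\qquad\text{almost surely.}
\]
\end{lemma}

\begin{proof}
For a fixed matrix $M$, the terms of
\[
Y_k^TMY_k-\tr M=\sum_jM_{jj}\big((Y_k^j)^2-1\big)+\sum_{i<j}(M_{ij}+M_{ji})Y_k^iY_k^j
\]
are orthogonal in $L^2$. Its second moment is therefore at most $(\mu+2)\|M\|_2^2\le(\mu+2)p\|M\|^2$. So $\delta_k=|Y_k^TM_kY_k-\tr M_k|/n$ satisfies $\E[\delta_k^2\mid\mathcal F_{k-1}]\le Cp^{-1/2}$, and $\bar\delta_k=\E[\delta_k\mid\mathcal F_{k-1}]$ is at most $Cp^{-1/4}$. The differences $\delta_k-\bar\delta_k$ are orthogonal, whence
\[
\E\Big(\frac1n\sum_{k=1}^n(\delta_k-\bar\delta_k)\Big)^2\le Cp^{-3/2}.
\]
This is summable in $p$. By Chebyshev's inequality and the Borel--Cantelli lemma, the average of the differences tends to zero almost surely, and hence so does the average of the $\delta_k$.
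\end{proof}

\end{document}
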